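# A sharp transition from oscillatory to chaotic attractors in asymmetric neural networks with synapses of growing order

Claude

*Autonomous unpublished manuscript*

*Keywords: disordered systems, attractor neural networks, random maps*

**Abstract.** We study $N$ Ising neurons with deterministic parallel dynamics and Gaussian couplings of symmetry $\eta$, where each synapse multiplies $p$ neurons. We assume that $p$ is odd, $p\ge(\log N)^{1+\beta}$ and $\eta=\lambda/p$, with $\beta>0$ and $\lambda\ge0$ fixed. For these networks we prove the transition that Bastolla and Parisi predicted for pairwise synapses. It takes place at an explicit value $\lambda_c\approx2.83$. Above $\lambda_c$ a typical trajectory reaches a cycle of length 1 or 2 after an exponentially long transient, whose exponent we compute, and all basins have vanishing weight. Below $\lambda_c$ the transient and the cycle both have length $2^{N/2+o(N)}$, and the weights of the basins converge to those of a Random Map with reversal symmetry. The proof does not cover fixed $p$, and in particular not the pairwise network.

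## 1 Introduction

A finite network with deterministic dynamics always ends on a cycle. When the couplings are random, simulations show short cycles at high symmetry and exponentially long ones at low symmetry [3, 4, 5].

Bastolla and Parisi [1] explained this by comparing two closing probabilities. A trajectory repeats the configuration of two steps earlier with probability $e^{-N\alpha_2}$, and a given remote configuration with probability $e^{-N\alpha_\infty}$. They predicted a sharp transition at $\alpha_2=\alpha_\infty/2$ and a transient with exponent $\min(\alpha_2,\alpha_\infty/2)$. On one side the basins should have vanishing weights. On the other they should follow the Random Map model [6] with reversal symmetry [2]. As they point out, the argument assumes that closing probabilities found at short times still hold at exponentially long times.

We prove this picture for networks of growing order. Let $A$ and $B$ be independent arrays of standard Gaussian variables, and put

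$$J_{i_0\dots i_p}=\sqrt{1-\eta}\,A_{i_0\dots i_p}+\sqrt{\frac{\eta}{p+1}}\sum_{k=0}^pB_{i_k\dots i_pi_0\dots i_{k-1}} .$$

The dynamics on $V=\{\pm1\}^N$ is

$$x(t+1)=F(x(t)),\qquad F_i(x)=\operatorname{sign}h_i(x),\qquad h_i(x)=N^{-p/2}\sum_{i_1,\dots,i_p}J_{ii_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$

For $p=1$ this is the Gaussian network in which $J_{ij}$ and $J_{ji}$ have correlation $\eta$. For $\eta=1$ the field is the gradient of a $(p+1)$-spin energy. In terms of the overlap $q=x\cdot y/N$,

$$\mathbb E\,h_i(x)h_k(y)=\delta_{ik}\,q^p+\eta p\,q^{p-1}y_ix_k/N.\tag{1}$$

For odd $p$ the map $F$ commutes with the reversal $x\to-x$.

Take $x(0)$ uniform and independent of the couplings. Let $T$ be its transient time and $\ell$ the length of the cycle it reaches. Let $W_1\ge W_2\ge\cdots$ be the fractions of $V$ occupied by the basins, and let $Y_k=\sum_iW_i^k$. With $\Phi$ the standard normal distribution function, define

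$$\alpha(\lambda)=\min_\mu\Big\{\frac{\mu^2}{2\lambda}-\log\Phi(\mu)\Big\},\qquad\alpha(0)=\log2 .$$

This function decreases strictly and continuously from $\log2$ to $0$. Let $\lambda_c$ solve $\alpha(\lambda_c)=\frac12\log2$. Numerically, $\lambda_c\approx2.83$.

**Theorem.** *Fix $\beta>0$ and $\lambda\ge0$. Let $p=p(N)$ be odd with $p\ge(\log N)^{1+\beta}$, let $\eta=\lambda/p$, and let $N\to\infty$.*

1. *If $\lambda>\lambda_c$, then $N^{-1}\log T\to\alpha(\lambda)$ in probability and $\mathbb EY_2\to0$. The attractor reached is a fixed point with probability tending to $1/2$, and a cycle $\{x,-x\}$ with probability tending to $1/2$.*

2. *If $\lambda<\lambda_c$, then $N^{-1}\log T$ and $N^{-1}\log\ell$ tend to $\frac12\log2$ in probability. The sequence $(W_i)$ converges in distribution. Its limit is obtained from a Poisson–Dirichlet sequence of parameter $1/2$ by splitting each term into two equal halves, independently with probability $1/2$, and reordering. In particular,*
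$$\mathbb EY_{k+1}\to\frac{(k!)^2}{(2k+1)!}\cdot\frac{4^k+2^k}{2}.\tag{2}$$

These are the predictions of [1], with $\alpha_2=\alpha(\lambda)$ and $\alpha_\infty=\log2$. One difference is that fixed points here take half of the oscillatory phase.

If the fields at different configurations were independent, the theorem would be a birthday computation. But when $p$ is a power of $\log N$ there are only $e^{o(N)}$ couplings. Almost every field met before the trajectory closes is then a linear function of those met earlier, so the usual conditioning on the past supplies no new randomness.

Earlier analytic studies of typical attractors [1, 2, 7] rest on approximations of this long-time regime. Mean numbers of short cycles were computed in [3, 8], and $\log2-\alpha(\lambda)$ has the familiar form of the complexity of metastable states in multispin glasses [10]. Such counts do not say which cycle is reached. The long cycles established in [9] belong to specially constructed networks. We know of no earlier proof of the transition in a fully connected Gaussian network.

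We reveal the couplings scale by scale and treat the unrevealed part as thermal noise, which gives a Markov chain at each scale. We show that each chain passes its closing probabilities and its loss of memory to the next one. Gradual revelation of a Gaussian vector is the idea behind stochastic localization [14]. Controlling a long deterministic walk through layers of limited independence is inspired by [11, 12, 13]. The extrapolation in Section 3.4 is borrowed from the polynomial method [15].

Section 2 contains the short-time estimates. Section 3 carries them to exponentially long times, and Section 4 derives the properties of the attractors. We end with a discussion of what remains open.

## 2 Closing probabilities at short times

Throughout, $N$ is large and $d(x,y)$ is the Hamming distance from $x$ to $\{y,-y\}$. Put

$$M=\big\lceil e^{(\log N)^{1+\beta/3}}\big\rceil,\quad r=N(\log N)^{-\beta/3},\quad k_0=\lceil4\log\log N\rceil,\quad k_1=3k_0^2 .$$

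Then $N^{k_1}=M^{o(1)}$ and $M=e^{o(\sqrt N)}$, and a ball of radius $O(k_0r)$ has $e^{o(N)}$ points. If $d(x,y)>r$, the covariances (1) are smaller than every fixed power of $1/M$.

The positive constants $c,C$ may change from line to line. They may depend on $\lambda$ and $\beta$, except that $C$ is absolute when it appears as an exponent of $M$ or $N$. A quantity is *negligible* if it is $O(e^{-cN^2})$. A *copy* is an independent field with the law of $h$. A copy exceeds $N/4$ in modulus somewhere only with negligible probability, and we discard this event.

### 2.1 Gaussian estimates

**Lemma 1.** *(a) The fields at $k\le k_1$ points, distinct up to sign, have covariance at least $M^{-1/10}I$.*

*(b) Fix $K$. Let $\Sigma\ge M^{-3}I$ have dimension at most $M^K$. Let $E$ be complex symmetric, with entries smaller than every fixed power of $1/M$. On $\{\|g\|_\infty\le N\}$, the Gaussian density with matrix $\Sigma+E$ is analytic in $E$ and equals $1+O(M^{-K})$ times the density with matrix $\Sigma$.*

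*Proof.* (a) It suffices to use the part of $h$ that comes from $A$. Its covariance is $1-\eta$ times the Gram matrix of the tensors $\hat x_s^{\otimes p}$, where $\hat x=x/\sqrt N$. Fix $s$. For $t\ne s$ choose a unit vector $v_t\perp x_t$ with $v_t\cdot\hat x_s\ge N^{-1/2}$. Testing against $\hat x_s^{\otimes(p-k+1)}\otimes\bigotimes_{t\ne s}v_t$ shows that $\hat x_s^{\otimes p}$ is at distance at least $N^{-k/2}$ from the span of the others. So the Gram matrix is at least $(N^{-k}/k)I$.

(b) Expand the determinant and the inverse in powers of $\Sigma^{-1}E$. ∎

An *exploration* reads values of copies of $h$, one point at a time. From the values already read and from independent randomness, it chooses the next point, puts it in a *group*, and assigns a copy to each new group. Different groups may share a copy. In the *decoupled* exploration, every group has a copy of its own.

**Lemma 2.** *Fix $K$. Suppose that an exploration reads at most $M^K$ points, at most $k_1$ in each group, and never reads a point within distance $r$ of a point read in another group. Then decoupling changes the probability of any event by at most a factor $1+O(M^{-K})$ and a negligible term.*

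*Proof.* Fix the auxiliary randomness. On the set of transcripts with given points, groups and copies, the law has the corresponding Gaussian density. Decoupling deletes the covariances between groups, so Lemma 1 applies. ∎

The error is multiplicative, so the lemma can be used for exponentially rare events.

### 2.2 One step of the dynamics

The law of the map is invariant under changes of sign of the neurons. Hence $a=\mathbb P(F(x)=x)$ does not depend on $x$. Put $a_*=\max(a,2^{-N/2})$.

**Lemma 3.** *(a) We have $a=e^{-\alpha(\lambda)N+o(N)}$. For all $y$, $\mathbb P(F(x)=y)\le a$, with equality for $y=\pm x$. Moreover $\sum_y\mathbb P(F(x)=y)^2\le e^{-cN}a_*$.*

*(b) If $d(x,y)=uN>0$, then for all $z,z'$,*
$$\mathbb P(F(x)=z,F(y)=z')\le2a\,e^{-cN\sqrt u},\qquad\mathbb P\big(d(F(x),F(y))\le cN\sqrt u\big)\le e^{-c\sqrt N}.$$
*The second bound persists if the two fields receive perturbations of size $O(N/M)$ that are independent of $h$.*

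*Proof.* (a) By (1), $x_ih_i(x)=g_i+\mu$ in law, with independent standard Gaussians $g_i$ and an independent $\mu\sim\mathcal N(0,\lambda/N)$. If $y$ differs from $x$ in $k$ places, then
$$\mathbb P(F(x)=y)=\mathbb E\,\Phi(\mu)^{N-k}\Phi(-\mu)^k .$$
Laplace's method and Hölder's inequality give the first two claims. In particular $a\ge2^{-N}$.

Fix a sufficiently small $\delta>0$. The points with $d(x,y)\le\delta N$ contribute at most $ae^{-cN}$ to the sum of squares. Every other point has probability at most $0.6^N+2a(2/3)^{\delta N}$, as one sees by splitting at $\Phi(|\mu|)=0.6$. This proves the last claim.

(b) We may assume $q=1-2u\ge0$. Put $s=(1-q^{2p})^{1/2}\ge\sqrt u$. Let $b,b'$ be the contributions of $B$ to $h(x),h(y)$. For a unit vector $v$, (1) gives $\operatorname{Var}(v\cdot b)\le C$ and
$$\operatorname{Var}\big(v\cdot(b-b')\big)=2\eta(1-q^p)+\frac\lambda N\Big[(v\cdot(x-y))^2+2(1-q^{p-1})(v\cdot x)(v\cdot y)\Big]\le Cs^2 .$$
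So, outside probability $e^{-3N}$, at least half of the indices satisfy $|b_i|\le C$ and $|b_i-b_i'|\le Cs$.

Given $B$, different indices are independent. For an index as above, $h_i(x)$ has a prescribed sign and modulus at most $s$ with probability at least $cs$. Given such a value, $h_i(y)$ has mean $O(s)$ and standard deviation of order $s$. Thus each of the four sign patterns has probability at least $cs$. The first bound follows by taking the product over $i$, and the second by Chernoff's inequality. The perturbations can be absorbed in $b,b'$. ∎

### 2.3 Episodes

A trajectory may nearly stop and then move on. We treat such a passage as a single step, called an *episode*. Start from $x_0$, compute $x_k=F(x_{k-1})$, and put $u_k=d(x_k,x_0)/N$. Stop at the first $k\ge1$ where one of the following holds, tested in this order:

- $k=1$ and $x_1=\pm x_0$. We call this a *trap*.
- $k\ge2$ and $u_k<u_{k-1}^{2/3}$. We call this a *stall*.
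- $x_k$ is farther than $3r$ from all of $x_0,\dots,x_{k-1}$. Then $x_k$ starts the next episode.

The points of the episode are $x_0,\dots,x_{k-1}$. It is *plain* if $d(x_1,x_0)>3r$.

**Lemma 4.** *An episode has at most $k_0$ points, distinct up to sign. It is a trap with probability $2a$ and a stall with probability at most $ae^{-c\sqrt N}$. It fails to be plain with probability at most $ae^{o(N)}$.*

*Proof.* For $i\ge1$, the points of an episode satisfy $N^{-(2/3)^{i-1}}\le u_i\le3ir/N$, and $u_i$ increases strictly. This gives the first claim. The claims on traps and plain episodes follow from Lemma 3(a).

In a stall, put $y=x_{k-1}$ and $u=u_{k-1}=o(1)$. The points $y,F(x_0),F(y)$ lie within $u^{2/3}N$ of $x_0$. There are at most $\exp(CNu^{2/3}\log(1/u))=e^{o(N\sqrt u)}$ such triples. Apply Lemma 3(b) and sum over $u\ge1/N$. ∎

## 3 Closing probabilities at long times

### 3.1 A hierarchy of Markov chains

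Put $\varepsilon_j=M^{-j}$ and write $h=\sum_{i\ge0}(\varepsilon_i^2-\varepsilon_{i+1}^2)^{1/2}\xi_i$ with copies $\xi_i$. Let $h^j$ be the sum of the layers $i<j$, and let $\mathcal F_j$ be the $\sigma$-field they generate. Then $h-h^j$ is $\varepsilon_j$ times a copy. We only use levels with $M^j\le2^N$, so there are $O(N/\log M)$ of them.

A step of the *level-$j$ chain* is one episode of the field $h^j+\varepsilon_j\xi$, with a new copy $\xi$ at every step. We regard each step as drawing all its finer layers anew, so that it has its own $h^m$ for every $m>j$.

A point is *$j$-sensitive* if $|h^j_i(x)|\le N\varepsilon_j$ for some $i$. At any other point, $F$ and all chains of level at least $j$ move to $\operatorname{sign}h^j(x)$. Sensitivity at one level implies sensitivity at all lower levels. When no level is named, we mean the level of the chain. By Lemma 1(a), each time the level-$j$ chain reaches a $j$-sensitive point,
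$$\mathbb P(\text{the point is $m$-sensitive}\mid\text{past})\le M^{1/4}M^{j-m}\qquad(m>j).\tag{3}$$
Two $j$-sensitive points *$j$-touch* if their distance is at most $r$. A *self-touch* is the arrival at a point that touches a point of an earlier episode.

Fix
$$t_j=N^3M^j,\qquad Z=N^8,\qquad n=N^{27}.$$
A level-$j$ *block* consists of $t_j$ steps, unless it is *killed* earlier. At level 0 it is killed by a trap or a stall. A level-$(j+1)$ block consists of $M$ sub-blocks of $t_j$ steps. It is killed as soon as

- (K1) a sub-block is killed by the level-$j$ rule;
- (K2) a $j$-self-touch occurs within the block; or
- (K3) a sub-block reaches its $(Z+1)$-th $j$-sensitive point.

In (K2) and (K3) the offending point is not read and is not counted in the block. The rule depends only on the path and on $\mathcal F_j$.

After a killed level-$j$ block, the next block starts from the law $\pi_{j-1}$. Here $\pi_{-1}$ is uniform and $\pi_j$ is the stationary law of the starts of level-$j$ blocks. A *window* is $n$ consecutive blocks, and a *stretch* is two consecutive windows.

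Let $C_*$ be a sufficiently large absolute constant. A quantity is *small* if it is at most $M^{C-C_*}$, where $C$ does not depend on $C_*$. Let $R=3r$. In Section 4.3 we shall lower it to $2r$.

We say that level $j$ is *controlled*, with parameters $4^{-N}\le\Gamma_j\le w_j^{3/2}$, if the following hold.

- **(C1)** From any start, the law after one window is within $2^{-N^2}$ of $\pi_j$ in total variation.
- **(C2)** From any start, a block has more than $Z$ sensitive points with negligible probability. From $\pi_{j-1}$, any given block is killed with small probability.
- **(C3)** A stationary stretch carries a randomized stopping time, the *cut*, which occurs with probability at most $w_j$. The cut comes no later than:
  - the arrival at a sensitive point within $R$ of a sensitive point of an earlier episode;
  - the end of a surviving block without sensitive points;
  - a kill that is not due to a trap or a stall.

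  Call two stretches *linked* if they have sensitive points within $R$ of each other, both before the respective cuts. Two independent stretches are linked with probability at most $\Gamma_j$. Three are connected by links with probability at most $w_j^3$.

Thus $\Gamma_j$ plays the part of the closing probability at large time separation. Let $\kappa_j$ be $w_j$ plus the probability that a stationary block is killed. A controlled level is *admissible* if $\kappa_j\le M^{-C_*}$.

**Proposition 5.** *Level 0 is controlled with $\Gamma_0=2^{-N+o(N)}$ and $w_0=e^{-cN}a_*$. There is $\Lambda=N^C$ such that, with probability $1-o(1)$, the following holds for all $j$. If levels $0,\dots,j$ are admissible, then level $j+1$ is controlled with*
$$\Gamma_{j+1}=\Lambda M^2\Gamma_j,\qquad w_{j+1}=\Lambda\big(Mw_j+(M^2\Gamma_j)^{2/3}\big),\tag{4}$$
*and its cut comes no later than the level-$j$ cuts along the path. Before each step one may replace the cut and the parameters by any $\mathcal F_j$-measurable choice satisfying the definition.*

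The proof occupies the rest of this section.

*Level 0.* All points are sensitive and $\pi_0$ is uniform. With probability at least $c$, the variable $\mu$ of Lemma 3 satisfies $|\mu|\le N^{-1/2}/10$. Given such a $\mu$, the law of $F(x)$ is within $1/4$ of uniform. Two blocks can therefore be coupled with probability at least $c$, which gives (C1). Property (C2) follows from Lemma 4.

Between kills, the starts of the episodes form a random walk on the group $V$. By Lemmas 3 and 4, its step law has squared $\ell^2$ norm at most $e^{-cN}a_*$. This bounds every transition probability over two or more steps, and a restart is uniform. Two consecutive episodes come within $3r$ only if the second starts within $o(N)$ of the first and is not plain. That has probability at most $a^2e^{o(N)}$. So the cut has probability at most $e^{-cN}a_*$.

Since every start is uniform, a link has probability at most $2^{-N+o(N)}$ and a connected triple at most $4^{-N+o(N)}$. This gives (C3) once $c$ is small enough.

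*Consequences of control.* By (C1), non-adjacent windows are independent up to negligible terms. Three uncut stretches that touch the same point are connected, because $R\ge2r$. Hence, for every $y$,
$$\mathbb P(\text{a stationary stretch has a sensitive point within $r$ of }y)\le2w_j.\tag{5}$$
We use the cut for adjacent windows and (5) for the others, and obtain the following.

**(F)** *Run the level-$j$ chain for at most $M^2$ blocks. A self-touch, or a sensitive point within $r$ of a given set of $M^4$ points, has probability at most $M^Cw_j$. A kill has probability at most $M^Cκ_j$. This holds from a stationary start, and from any start if only events after the second window are counted.*

In passing from $j$ to $j+1$ we call the two levels *coarse* and *fine*, and we condition on $\mathcal F_j$. The fine chain needs to read $\xi_j$ only at $j$-sensitive points. With episodes as groups, Lemma 2 applies up to the first $j$-touch between different episodes. Between two kills, the decoupled fine chain is exactly a coarse chain. After each kill it is a stationary one.

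An *accident* of a fine run is a kill of type (K3), or the arrival at a $j$-sensitive point within $R$ of one in an earlier episode. For a run of at most five fine windows from $\pi_j$, averaging over $\xi_j$ gives
$$\mathbb P(\text{accident})\le N^C(Mw_j+M^2\Gamma_j)\le M^Cw_j,\qquad\mathbb P(\text{kill})\le M^C\kappa_j.\tag{6}$$

### 3.2 Rates of rare steps

Fix $m>j$. At each step draw a second, independent version of the layers finer than $h^m$. The step is an *$m$-fork* if the two versions give different episodes. This requires an $m$-sensitive point.

We count four kinds of steps:

- traps, possibly restricted to a fixed subset of $V$;
- stalls;
- steps containing an $m$-sensitive point;
- $m$-forks.

Put $b_j=1$ for the first two kinds and $b_j=M^{j-m}$ for the last two. By (K3) and (3), the expected count in the rest of a coarse or fine block is at most $M^Cb_j$, whatever the past.

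Let $\rho_j$ be the expected count in a stationary level-$j$ block. Let $\rho_j^*$ be the supremum of the expected counts over the blocks of a chain started from $\pi_{j-1}$.

**Lemma 6.** *Let level $j$ be admissible. Outside an event of conditional probability $O(1/M)$, if level $j+1$ satisfies (C1), then*
$$(M-1)\rho_j-M^Cb_jw_j-M^C\kappa_j\rho_j^*\le\rho_{j+1}\le(M+1)\rho_j+M^Cb_jw_j.$$
*The upper bound also holds in conditional mean.*

*Proof.* By (C1) we may compute $\rho_{j+1}$ in block $n+1$ of a fine run from $\pi_j$. Let $X$ be the expected count in that block before any accident, given $\mathcal F_{j+1}$. By (6) the remainder has mean at most $M^Cb_jw_j$.

We compute $\mathbb EX$ in the decoupled run. Runs with no earlier kill contribute at most $M\rho_j$, and restarted runs contribute at most $M^C\kappa_j\rho_j$. For a lower bound, start from the count $M\rho_j$ of the stationary coarse chain. Remove the steps that follow a coarse kill, which cost at most $M^C\kappa_j\rho_j^*$. Remove also those that follow an accident, which cost at most $M^Cb_jw_j$.

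For $\mathbb EX^2$ take two runs. Explore the first up to its accident. Explore the second up to its accident or its first $j$-touch with the first run. In the decoupled exploration, such a touch has probability at most $M^Cw_j$ given the first run. After it, the expected count is at most $M^Cb_j$. Lemma 2 gives
$$\operatorname{Var}X\le M^{-10}(\mathbb EX)^2+M^Cb_jw_j\,\mathbb EX,$$
up to negligible terms. Apply Chebyshev's inequality to $X$ and Markov's inequality to the remainder. ∎

At level 0, a step contains an $m$-sensitive point with probability at most $CN^2\varepsilon_m$. For the first point this is a Gaussian density bound, and for later points it follows from (3) and Lemma 4. The step is an $m$-fork with probability at least $c\varepsilon_m$.

Iterate Lemma 6 up to level $j$, with $m=j+1$. The additive errors in $M^{m-i}\rho_i$ are small. By (3) and (C2), the expected number of pairs of forks in a level-$j$ window is at most $M^{-4/3}$. Hence, for a stationary level-$j$ window,
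$$\mathbb P\big(\text{a $(j+1)$-sensitive point}\big)\le\frac{CnN^5}{M},\qquad\mathbb P\big(\text{a $(j+1)$-fork}\big)\ge\frac{cnN^3}{M}.\tag{7}$$

### 3.3 Separation of trajectories

Let $i\le m$. When a step of the level-$i$ chain is an $m$-fork, we continue both versions and obtain two *branches*. During that step and the next $k_0$ steps, both branches use one common sample of $h^m-h^i$. These steps form the *fork group*, which has at most $k_1$ points. Afterwards the branches are independent level-$i$ chains.

For $i=m$ these are just two independent chains. Decoupling turns the experiment at level $i+1$ into the experiment at level $i$. Also, by Lemma 2, a single branch together with the common past has the law of an ordinary chain until its first self-touch, up to a factor 2 and a negligible term.

A fork is *clean* if the following hold within two windows on either side of its block:

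- neither branch, taken with the common past, has a kill or a self-touch;
- points of different branches touch only when both belong to the fork group.

Let $U_i$ be $M^{m-i}$ times the sum, over the steps of a stationary block, of the probability of an unclean $m$-fork at that step.

**Lemma 7.** *Let $m=j+1$. Outside an event of probability $O(1/M)$, if levels $0,\dots,j$ are admissible, then $U_j$ is small.*

*Proof.* Consider level 0. Forks after the first point of an episode have probability at most $e^{-cN}\varepsilon_m$. A fork at the first point requires $|h^m_i|\le N\varepsilon_m$ for some $i$. Given $B$, this has probability at most $CN\varepsilon_m$. The other coordinates are independent of it, and half of them take either sign with probability at least $c$, as in Lemma 3.

So, outside probability $e^{-cN}\varepsilon_m$, the two outcomes are not opposite and lie farther than $3r$ from the past. We apply Lemma 2 with the successive pairs of points as groups. By Lemma 3(b), the relative distance of a pair passes from $u$ to at least $c\sqrt u$ at each step, except with probability $e^{-c\sqrt N}$. After $k_0$ steps it is of order one. Every other touch or kill has probability at most $e^{-cN}$, by Lemmas 3(a) and 4. Thus $U_0$ is smaller than every fixed power of $1/M$.

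Now pass from $i$ to $i+1\le j$. Realize the stationary past by a run from $\pi_i$. Forks preceded by an accident or a kill contribute at most $M^C\kappa_i$ to $U_{i+1}$, by (3) and (6).

For any other fork, explore the two branches up to the first kill or forbidden $i$-touch, and decouple. Then either the fork is unclean at level $i$, or the violation involves a block more than two coarse windows from the fork, or it is a kill (K3), which is negligible. Violations in later blocks are bounded by (F), conditionally on the fork and the other branch. Earlier blocks are independent of the fork and its branches, so their touches with the branches are bounded by (5).

The normalized rate of all forks is at most $M^C$. Hence the conditional mean of $U_{i+1}$, restricted to the event that (C1) holds at level $i+1$, is at most $(1+1/M)U_i+M^C\kappa_i$. Iterate and apply Markov's inequality. ∎

### 3.4 Loss of memory

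Assume that levels $0,\dots,j$ are admissible and that (7) and the conclusion of Lemma 7 hold. We call a value of $\xi_j$ an *environment*. In this subsection a touch means a $j$-touch, and $\Delta=M^{-10}$.

Run two fine blocks from $x$, in environments that are either equal or independent. Let $A_y$ be the following event: the first block survives, and the second is killed, or touches the first, or has a $j$-sensitive point within $r$ of $y$.

**Lemma 8.** *Outside probability $O(M^{-N})$ over the environments:*

*(a) from every start, a fine block has more than $Z$ points that are $(j+1)$-sensitive with negligible probability;*

*(b) a fine block started from $\pi_j$ is killed with probability at most $\Delta$;*

*(c) $P_x(A_y)\le\Delta$ for all $x,y$.*

*Proof.* (a) Decouple the block. By (3) and (K3), a coarse window contains $N^2$ such points with negligible probability. By (7) and (C1), applied to even and odd windows separately, the probability that $N^6$ windows contain one is also negligible. Apply Markov's inequality and sum over the starts.

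(b) Take $N$ independent blocks from $\pi_j$. Explore each until it is killed or touches an earlier one. By (F) and Lemma 2, all are stopped with probability at most $\theta^N$, where $\theta$ is small. This bounds the $N$-th moment of the killing probability.

(c) Divide the time of the two blocks into $N$ consecutive *zones*. Each zone contains a *trial interval* of $\lfloor M/4N\rfloor$ sub-blocks. This interval lies in the first block, at least four coarse windows from the ends of the zone and of that block.

Run one main path. At the start of each trial interval, start a conditionally independent continuation of it, called a *side path*. Let $f_l$ be the conditional probability of $A_y$ at the start of trial $l$. Since $E_x[1/f_l\mid A_y]\le1/P_x(A_y)$, Jensen's inequality gives
$$P_x(\text{all $N+1$ paths satisfy }A_y)=E_x\Big[1_{A_y}\prod_lf_l\Big]\ge P_x(A_y)^{N+1}.\tag{8}$$

We bound the mean of the left side. First explore the main path until $A_y$ is decided, and record the first fork of each side path in its trial interval. This requires no points outside the main path. Then explore the side branches one by one. Stop each at a kill, a self-touch, a sensitive point within $r$ of $y$, or a touch with another group already read. Lemma 2 applies, with the fork groups of Section 3.3. In the decoupled process we may let all paths run on as coarse chains.

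Assign each side branch to the zone where it starts. On the event in (8), every trial *fails*: either it has no fork, or its branch is stopped. Call a failure *foreign* if the branch touches another zone, and *local* otherwise.

Given the earlier zones, a local failure has small probability, for the following reasons.

- By (7), the absence of a fork is negligible.
- An unclean fork has probability at most $U_j$.
- The side path alone is an ordinary chain in the sense of Section 3.3. So (F) bounds its kills, its self-touches within the zone, and its approaches to $y$.
- After a clean fork, a forbidden touch between the two branches involves a point more than two windows after the fork. So (F) applies again.

Suppose that $N/2$ trials have foreign failures. Draw an arrow from each of them to one zone that it touches. A graph of out-degree at most one is 3-colourable. Hence there is a set $S$ of at least $N/6$ trials whose branches all touch zones outside $S$.

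For a fixed $S$, use (C1) at both ends of each zone in $S$. The trial intervals in $S$, with their branches, are then independent of each other and of the other zones, up to negligible terms. Each branch touches those zones with small probability, by (F).

Summing over sets of trials, the mean of (8) is at most $C^N\theta^{N/6}$ with $\theta$ small. For $C_*$ large, Markov's inequality and a sum over $x,y$ give (c). ∎

**Lemma 9.** *With conditional probability at least $1-2^{-N}$, level $j+1$ satisfies (C1).*

*Proof.* Let $K$ be the kernel between successive starts of fine blocks, and let $\bar K$ be its mean over the environment. Put $L=N^{25}$ and, for fixed $x,x'$,
$$K_\tau=(1-\tau)K+\tau\bar K,\qquad\Psi(\tau)=\mathbb E\sum_y\big(K_\tau^L(x,y)-K_\tau^L(x',y)\big)^2 .$$
We want to bound $\Psi(0)$. We show that $\Psi$ is negligible away from zero and is nearly a polynomial of low degree.

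*Step 1: $\Psi$ is negligible for $\tau\ge N^2/L$.* Decouple one fine block. By (F), the probability that it survives its first half and is killed in the second is small. Given the first half, the end of the coarse chain has law $\pi_j$ up to a negligible term. A kill also leads to $\pi_j$. So every row of $\bar K$ is within $1/4$ of $\pi_j$, and $K_\tau$ contracts total variation by a factor $1-\tau/2$.

*Step 2: few blocks touch.* Expanding the square writes $\Psi$ as a signed sum of four probabilities that two paths of $L$ blocks end at the same point. Block $i$ uses the common environment if $I_i=1$ and an independent one if $I_i=0$. The $I_i$ are independent with mean $1-\tau$.

Fix $I$, and fix environments satisfying Lemma 8. List the blocks of the first path and then those of the second. Call a block *bad* if it begins a path, follows a killed block, is killed, or touches an earlier block. Call it *unlucky* if it is bad and its predecessor survives, or if both it and its predecessor are killed.

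There are at most $M^2$ points that are $j$-sensitive. By Lemma 8, a block is therefore unlucky with probability at most $2M^{-8}$, given everything before its predecessor. Treating even and odd blocks separately, there are fewer than $2N$ unlucky blocks outside probability $M^{-N}$. Every bad block is unlucky, begins a path, or follows such a block. So there are at most $5N$ bad blocks.

Now consider the possible blocks with at most $Z$ points that are $(j+1)$-sensitive. Each is determined by its environment, its start and the outcomes at those points. So there are at most $(2L+1)2^{N(Z+1)}$ of them. By Lemma 8(c), a fixed one is touched by $2N^9$ blocks that are not bad with probability at most $M^{-N^9}$. We may sum this over all possible blocks, and by Lemma 8(a) these include the bad blocks that occur.

Of two blocks that touch, the later is bad. Consequently, for every $I$, at most $11N^{10}$ blocks touch another block, outside probability $2^{-20N}$. This bound includes the exceptional environments.

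*Step 3: low degree.* Fix two paths with at most $11N^{10}$ such blocks, and let $\mathcal U$ be the set of the remaining blocks. Apart from restart factors that do not depend on $I$, the probability of these paths is a Gaussian integral $v(I)$. Its variables are the total noises at the $j$-sensitive points, divided by $\varepsilon_j$ and restricted to modulus at most $N$.

The covariance between blocks $i$ and $i'$ is proportional to $I_iI_{i'}$. The layers drawn anew at each step keep the full covariance above $M^{-3}$ times the identity.

Fix the $I_i$ with $i\notin\mathcal U$. By Lemma 1(b), $v$ extends analytically to $|I_i|\le M$, $i\in\mathcal U$, and varies there by a factor $1+o(1)$. Consider the multilinear expansion of $v$ on $\{0,1\}^{\mathcal U}$. By Cauchy's estimate, a coefficient of degree $s$ is at most $2(M-1)^{-s}v(I)$. The terms of degree above $N$ therefore total at most $4(4L/M)^Nv(I)$.

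Discard these terms, sum over the paths and average over $I$. We find that $\Psi$ is within $2^{-15N}$, on $[0,1]$, of a polynomial $Q$ of degree $D\le N^{11}$.

*Step 4: extrapolation.* The Markov brothers' inequality states that $\max|Q'|\le2D^2\max|Q|$ on $[0,1]$. Since $2D^2N^2/L\le1/2$, it gives
$$\max_{[0,1]}|Q|\le2\max_{[N^2/L,\,1]}|Q|.$$
By Step 1, $\Psi(0)\le2^{-10N}$. Now use Markov's inequality, a sum over $x,x'$, and the Cauchy–Schwarz inequality. With probability at least $1-2^{-N}$, any two rows of $K^L$ are within $1/2$ in total variation. As $n=N^2L$, this is (C1). ∎

### 3.5 Closing probabilities at the next level

Property (C2) at level $j+1$ follows from Lemma 8(a), from (6) and from Markov's inequality. It remains to prove (C3).

Run three fine windows from $\pi_j$. By Lemma 9 the last two form a stationary stretch, up to a negligible discrepancy, which we cut at the start. Between kills, apply the coarse cut to every pair of consecutive coarse windows. Cut the fine run at the earliest of

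- these coarse cuts;
- an accident;
- the end of a surviving fine block without $(j+1)$-sensitive points.

This meets the requirements on the cut in (C3). The first window serves only as auxiliary randomness.

In the decoupled run the last event is negligible, by (7). So the mean probability of the cut is at most $N^C(Mw_j+M^2\Gamma_j)$.

For two runs, explore the first up to its cut. Explore the second up to its cut, or until it has a $j$-sensitive point within $R$ of one in the first. After decoupling, a fine link requires a link between two of at most $N^CM^2$ pairs of coarse stretches. Its mean probability is thus at most $N^CM^2\Gamma_j$.

For a connected triple, first explore a run that is linked to both others. Explore each of the others until it first comes within $R$, in the same sense, of anything already read. We obtain two linked pairs of coarse windows. Either the four windows are independent, or two of them lie in one stretch and three independent stretches are connected. The mean probability is at most $N^C(M^4\Gamma_j^2+M^3w_j^3)$.

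Markov's inequality gives (4) outside conditional probability $N^{-2}$. The exceptional probabilities of this section, summed over all levels and all $m$, are $o(1)$. This proves Proposition 5. ∎

## 4 Properties of the attractors

### 4.1 Return to the deterministic dynamics

Since $\Lambda^j=e^{o(N)}$, the recursion (4) gives, for $M^j\le2^{N/2}$,
$$\Gamma_j=e^{o(N)}M^{2j}2^{-N},\qquad w_j\le e^{o(N)}\Big(M^je^{-cN}a_*+(M^j2^{-N/2})^{4/3}\Big).\tag{9}$$

We also need to control the beginning of a trajectory. Fix $k$, and start $k$ independent level-$j$ chains from the uniform law. Let $s_j$ be the probability that their first two windows contain a kill, or a touch between any two different episodes. Then $s_0\le e^{-cN}$. At an admissible level, Lemma 2 and (F) give
$$\mathbb E[s_{j+1}\mid\mathcal F_j]\le(1+1/M)s_j+M^C\kappa_j .$$
So $s_{j_*}\to0$ in probability at the last level $j_*$ that we use.

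Given $\mathcal F_{j_*}$, true trajectories of $F$ read the copy $(h-h^{j_*})/\varepsilon_{j_*}$ only at sensitive points. Follow $k$ of them in turn, each up to its first kill or its first touch with an earlier episode, and for at most a fixed power of $M$ blocks. By Lemma 2 their joint law is within $o(1)$ of that of $k$ independent level-$j_*$ chains stopped by the same rule.

### 4.2 Cycles of length 1 and 2

Let $\lambda>\lambda_c$, so that $a\ge e^{cN}2^{-N/2}$. Let $j_*$ be the last level with $at_j\le M^{-C_*-1}$. By (9), $w_j\le e^{-cN}at_j$ for $j\le j_*$.

For traps, $\rho_j^*$ is small by (C2). Also $\kappa_j$ is at most $2w_j$ plus the rates of traps and stalls. Lemmas 4 and 6 therefore give, by induction,
$$\rho_j^{\rm trap}=(2+o(1))\,at_j,\qquad\rho_j^{\rm stall}\le e^{-c\sqrt N}at_j .$$
In particular all levels up to $j_*$ are admissible.

Run the level-$j_*$ chain for $M^{C_*+3}$ blocks. By (C1), a trap occurs with probability $1-o(1)$. Stalls, other kills and touches have total probability $o(1)$, because $w_{j_*}$ is exponentially small.

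By Section 4.1, the true trajectory reaches a point with $F(x)=\pm x$, and
$$t_{j_*}\le T\le k_0M^{C_*+3}t_{j_*}.$$
Thus $T=e^{o(N)}/a$. The change $J\to-J$ preserves the law of the couplings and replaces $x(t)$ by $(-1)^tx(t)$. It exchanges fixed points with cycles $\{x,-x\}$, so each has limiting probability $1/2$.

For the weights, divide $V$ into $H$ equal classes invariant under reversal, where $N^{30}\le H\le2N^{30}$. By Lemma 6, the rate of traps in any class is at most $2\rho_{j_*}^{\rm trap}/H$. By (C1), the mean number of blocks before the first trap is $O(n/\rho_{j_*}^{\rm trap})$. A block is independent of what happened more than one window earlier. So a first trap after the second window lies in a given class with probability $O(n/H)$.

Two independent chains therefore end in the same class with probability $o(1)$. By Section 4.1 with $k=2$, $\mathbb EY_2\to0$. This proves part 1 of the Theorem.

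### 4.3 The rate of coincidences

Let $\lambda<\lambda_c$, so that $a\le e^{-cN}2^{-N/2}$. At level 0 we also cut at every episode that is not plain. The bounds (9) are unchanged, and now $\kappa_j\le2w_j$.

A touch is a *coincidence* if its two points are equal up to sign. Take two independent stationary level-$j$ runs over the windows $-1,0,1$. Consider the first point of the second run that touches the first run. Let $g_j$ be the probability that it is a coincidence between the two windows $0$.

We have $g_0\ge2^{-N}$. Indeed, the starts of the windows $0$ agree up to sign with probability $2^{1-N}$. Given this, a kill or an earlier touch has probability at most $e^{-cN}$.

Consider two independent stationary runs of at most $M^2$ blocks. Fix a window $l$ of the first and a window $l'$ of the second. The following event has probability at most $M^Cw_j^2$:

$(*)$ The windows $l,l'$ touch. In addition, one run is cut, or has sensitive points of different episodes within $R$, or touches the other run in a window at distance at least 2 from its own fixed window.

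In the first two cases, condition on the run concerned and apply (5) to the other. In the last case, condition on the other run and apply (5) to two independent windows.

Three consequences follow.

- We have
$$g_j\le\Gamma_j+M^Cw_j^2.\tag{10}$$
- Fix $s$ interior windows in each run. The probability that there is no kill or self-touch, and that the first touch is a coincidence in these windows, is at least
$$s^2g_j-M^Cw_j^2.\tag{11}$$
- Suppose that all touches before the cuts are coincidences. Apply $(*)$ on the windows $-2,\dots,2$. If the windows $0$ touch, the first touch lies in one of nine pairs of windows. So
$$\mathbb P(\text{two independent windows touch})\le9g_j+M^Cw_j^2.\tag{12}$$

**Lemma 10.** *Suppose that level $j$ is admissible and $g_j\ge M^{C_*}w_j^2$. Outside an event of conditional probability $O(1/M)$, if level $j+1$ is controlled as in (4), then $g_{j+1}\ge M^2g_j/5$.*

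*Proof.* Suppose that an uncut stationary fine run passes through $\pm y$ in the first $n-2$ blocks of window $0$. It then follows $\operatorname{sign}h^{j+1}$ to the next $(j+1)$-sensitive point. That point depends only on $y$, up to sign, and is reached within window $0$. By (5), for every $y$,
$$\mathbb P(\text{the run passes through $\pm y$ in those blocks})\le3w_{j+1}\le M^Cw_j.\tag{13}$$

Take two fine runs from $\pi_j$ over the windows $-2,\dots,1$. Stop the second at its first $j$-touch with the first. Let $E$ be the event that neither has a kill or a $j$-self-touch, and that this touch is a coincidence in the first $n-2$ blocks of both windows $0$. Put $X=\mathbb P(E\mid\mathcal F_{j+1})$.

On $E$, if neither stationary stretch $(0,1)$ is cut, the two runs reach the same $(j+1)$-sensitive point. That point is their first $(j+1)$-touch. By (13), $g_{j+1}\ge X-M^Cw_j^2$. By Lemma 2 and (11), $\mathbb EX\ge M^2g_j/4$.

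For the second moment take two pairs of runs. Configurations without a $j$-touch between the pairs contribute at most $(1+M^{-10})(\mathbb EX)^2$, by Lemma 2.

Otherwise, explore the first pair, and then a run of the second pair that touches it, up to that touch. By Lemma 2 and (5) this has weight at most $M^Cw_j\,\mathbb EX$. Given these three runs, the fourth must pass through a $j$-sensitive point of its partner. By (13) this costs another factor $M^Cw_j$.

So, restricted to the event that level $j+1$ is controlled, $X^2$ is at most the sum of two nonnegative variables. Their means are at most $(1+M^{-10})(\mathbb EX)^2$ and $M^Cw_j^2\,\mathbb EX$.

To apply Chebyshev's inequality we remove the restriction. We do so by requiring in $E$ that the point $y$ of the coincidence be passed with probability at most $M^{C_0}w_j$, where $C_0$ is a large absolute constant. The second-moment bound then holds without restriction. It remains to check that this requirement changes $\mathbb EX$ by at most $M^Cw_j^2$.

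Let $\phi(y)$ be the probability that a fine run passes through the $j$-sensitive point $\pm y$. Write $\phi=\phi_1+\phi_2$, according to whether the passage comes before or after the cut of Section 3.5, applied to the whole run. The explorations of that section give $\mathbb E\sum_y\phi_1(y)^3\le M^Cw_j^3$. Also $\mathbb E\big(\sum_y\phi_2(y)\big)^2\le M^Cw_j^2$. Indeed, if two runs are both cut, then the second is cut or touches the explored part of the first.

For $\vartheta=M^{C_0}w_j$, the removed contribution is at most
$$\sum_{y:\,\phi(y)>\vartheta}\phi(y)^2\le\frac8\vartheta\sum_y\phi_1(y)^3+4\Big(\sum_y\phi_2(y)\Big)^2,$$
whose mean is at most $M^Cw_j^2$. The modified variable is at most $X$, has mean at least $0.24\,M^2g_j$, and has relative variance $O(1/M)$. Chebyshev's inequality finishes the proof. ∎

Let $j_1$ be the first level with $M^{j_1}\ge2^{2N/5}$. By (9), (10) and Lemma 10, all levels up to $j_1$ are admissible, and
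$$g_{j_1}=2^{-N/5+o(N)},\qquad w_{j_1}\le e^{-cN}2^{-N/10}.$$

From this level on we can exclude touches that are not coincidences. Call a $j_1$-sensitive point $x$ *crowded* if there is a $j_1$-sensitive $x'$ with $0<d(x,x')\le2r$.

Attach to each step a uniform point $x'$ at such a distance from its first point $x$. Count the step if both points are $j_1$-sensitive. At level 0 this has probability at most $M\varepsilon_{j_1}^2$, by Lemma 1(a).

The upper bound for the mean in Lemma 6 holds for this count, with $b_j=1$. To see this, treat one step at a time and put $x'$ in the group of $x$. Since $R=3r$, the point $x'$ can touch another group only after an accident. There are $e^{o(N)}$ choices of $x'$. So, with probability $1-o(1)$, a stationary level-$j_1$ stretch reaches a crowded point before its cut with probability at most $e^{o(N)}(w_{j_1}+M^{-j_1})$.

We now cut also at crowded points, and set $R=2r$. At this level and all later ones, every link is a coincidence. For some fixed $\gamma\in(0,1/10)$, the enlarged $w_{j_1}$ is at most $g_{j_1}^{1/2+\gamma}$.

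Choose a constant $K$ large in terms of $C_*$ and $\gamma$. Let $j_*$ be the first level from $j_1$ on with $g_j\ge M^{-K}$. We claim that the levels $j_1\le j\le j_*$ are admissible with
$$\Gamma_j=40g_j,\qquad w_j=g_j^{1/2+\gamma},\qquad g_j\le M^{3-K}.\tag{14}$$

At $j_1$ this follows from (12). Suppose that it holds at some $j<j_*$. Then $g_j\ge M^{C_*}w_j^2$, so Lemma 10 gives $g_{j+1}\ge M^2g_j/5$. The value of $w_{j+1}$ in (4) is at most $(M^2g_j/5)^{1/2+\gamma}$. By (10), $g_{j+1}\le80\Lambda M^2g_j\le M^{3-K}$. Finally, (12) allows us to replace $\Gamma_{j+1}$ by $40g_{j+1}$. This proves (14).

At each of these steps $g_j$ is multiplied by $M^2$, up to a power of $N$. Hence
$$t_{j_*}=2^{N/2+o(N)}.\tag{15}$$

### 4.4 Long cycles and weights of the attraction basins

Write $g=g_{j_*}$ and $w=w_{j_*}$, so that $w\le M^{-C_*/2}\sqrt g$. Run $k$ independent level-$j_*$ chains from uniform starts. After the first two windows, divide each chain into *segments* of $N$ windows, separated by gaps of one window. Up to negligible terms, all segments are independent and identically distributed.

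Let $\chi$ be the probability that two segments have a coincidence. By (11) and (12), $\chi$ is of order $N^2g$. Keep $S=\lceil A_0\chi^{-1/2}\rceil$ segments of each chain, where $A_0$ is a large constant. This amounts to $O(g^{-1/2})$ windows.

With probability $1-o(1)$ the following hold.

- The first two windows contain no kill and no touch, by Section 4.1.
- There is no later cut, and no later point touches a first window. The bound for these events is $M^Cw/\sqrt g$.
- No touch involves a gap or lies within one segment. Indeed, there are $o(1/g)$ such pairs of non-adjacent windows, and each touches with probability $O(g)$.

Every touch is then a coincidence between two different segments.

We use the Poisson approximation of [16, Theorem 2]. Suppose that each indicator $I_e$ is independent of all those outside a neighbourhood $B_e$. Then their joint law is within total variation distance
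$$4\sum_e\sum_{e'\in B_e}\mathbb EI_e\,\mathbb EI_{e'}+4\sum_e\sum_{e'\in B_e\setminus\{e\}}\mathbb EI_eI_{e'}$$
of that of independent Poisson variables with the same means.

Here $e$ is a pair of segments, $I_e$ indicates a coincidence, and $B_e$ consists of the pairs that share a segment with $e$. By (5), $\mathbb EI_eI_{e'}\le\chi M^Cw$. The total error is $O\big(S^3\chi(\chi+M^Cw)\big)=o(1)$. In particular the coinciding pairs are disjoint with probability $1-o(1)$.

The same Poisson limit holds if each segment is replaced by a uniform point of a set of size $\lfloor1/\chi\rfloor$, and coincidence by equality. In that model, the stopping rule of Section 4.1 generates exactly $k$ trajectories of a uniform random map. They all stop within $S$ steps with probability tending to one as $A_0\to\infty$. The tail and the cycle of the first trajectory are both of order $\chi^{-1/2}$ in probability.

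Consider the first true trajectory. Its first repeated sensitive point, up to sign, recurs after exactly one period of the dynamics modulo reversal. The cycle is entered less than two blocks before the first visit to that point, since every block contains a sensitive point. By (15), both $T$ and $\ell$ are $2^{N/2+o(N)}$.

The partition of the $k$ trajectories by their attractors modulo reversal has the same limit as for the uniform random map. The ranked component weights of that map converge to the Poisson–Dirichlet law of parameter $1/2$ [17]. Under this law, $k+1$ sampled points lie in one component with probability $4^k(k!)^2/(2k+1)!$ [6].

It remains to restore the signs. By uniqueness, the stationary law is invariant under reversal. Given the segments modulo reversal, the relative signs at the disjoint coinciding pairs are therefore independent and fair.

A trajectory that closes on itself with a minus sign produces one cycle, which is equal to its reverse. With a plus sign it produces two opposite cycles. Each later trajectory of the same component then chooses between the two independently and with equal probabilities. So each component is split into two equal halves with probability $1/2$, independently of the others.

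This identifies the limit of the sampled partition for every $k$. Convergence of all sampled partitions implies convergence of the ranked weights [18]. Finally,
$$\mathbb EY_{k+1}\to\frac{4^k(k!)^2}{(2k+1)!}\cdot\frac{1+2^{-k}}2,$$
which is (2). This proves part 2 of the Theorem. ∎

## 5 Discussion

In these networks, closing probabilities computed from one step of the dynamics keep their exponents until the trajectory closes. This remains true when the trajectory is exponentially longer than the list of couplings. The transition is then the competition described in [1], between traps met at a rate $e^{-N\alpha(\lambda)}$ and a birthday coincidence after about $2^{N/2}$ steps.

The number of attractors does not locate the transition. The mean number of fixed points is $2^Na$, which is exponentially large for every $\lambda>0$. Yet below $\lambda_c$ a typical trajectory reaches none of them.

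The growth of $p$ is essential to Lemma 2. It makes the fields at all but exponentially rare pairs of points independent to better than every power of $1/M$. For fixed $p$, pairs with intermediate overlap are too strongly correlated for that lemma and too frequent to be cut. The pairwise network, and the value $\eta_c\approx0.33$ measured in [1], therefore remain open. We have also not treated the critical point $\lambda=\lambda_c$, or the mean cycle length, which is sensitive to rare samples.
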